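# On the Input Distributions with Benign Multi-index Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bietti, Bruna and Pillaud-Vivien showed that for Gaussian inputs the multi-index regression loss, with the link fitted non-parametrically, has no bad local optimum for any target. We ask which input distributions share this property. Call a distribution *benign* if, for every target and every fitted rank, each locally optimal subspace contains the true one or is contained in it. In dimension $d\ge3$, among distributions with a density and finite variance, and among elliptical distributions, we prove that the benign ones are exactly the Gaussian and the multivariate Student distributions. For Student inputs a maximum principle replaces the Gaussian semigroup. Individual principal angles can then grow along the Grassmannian gradient flow, but the determinant of the overlap is monotone. This gives global convergence in polynomial time, and in time $\Theta(\log d)$ for single-index and for generic links. It also differs from the Gaussian case in that quadratic links produce every time exponent between $0$ and $1$.

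## 1. Introduction

### 1.1 Background

A multi-index function depends on a high-dimensional input only through a few linear features. To learn it, one must find a subspace and a link function on that subspace. Bietti, Bruna and Pillaud-Vivien [BBP23] refit the link instantly, which leaves a non-convex problem on the Grassmannian. For Gaussian inputs they proved that this problem has no bad local optimum. They also showed that gradient flow solves it in time of order $d^{s-1}\vee\log d$, where $s$ is the largest leap exponent of the target. For a single index, $s$ is the information exponent of [DH18, BGJ21].

Their landscape theorem requires no structure of the link. It is therefore a property of the Gaussian measure itself, and its proof uses the semigroup law of Gaussian averaging. They leave open what survives for other data. We ask the converse question: *does a benign landscape for all targets force the inputs to be Gaussian?* It turns out that there is exactly one other family.

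### 1.2 Going beyond Gaussian inputs

Let $x\sim\mu$ in $\mathbb R^d$. We identify a subspace $W\in\mathcal G(d,r)$ with an orthonormal frame, and write $\Pi_WF=\mathbb E[F\mid W^\top x]$.

A *target* is a non-constant $F\in L^2_\mu$, together with a subspace $W_*\in\mathcal G(d,q)$ that is minimal for inclusion subject to $\Pi_{W_*}F=F$. We write $F=f(W_*^\top x)$. The best link on $W$ has squared error $\|F\|^2-L(W)$, where
$$L(W)=\|\Pi_WF\|^2_{L^2_\mu}.\tag{1}$$
We seek to maximise $L$.

**Definition 1.1 (Benign distribution).** The distribution $\mu$ is *benign* if, for every target and every $r\ge1$, each local maximiser $W$ of $L$ on $\mathcal G(d,r)$ satisfies $W\supseteq W_*$ or $W\subseteq W_*$.

For $r\ge q$ this says that every local maximiser fits the target exactly. For $r<q$ it says that a local maximiser uses only relevant directions. Both cases matter, since $q$ is unknown. The property is invariant under invertible affine maps of $x$, because these act on Grassmannians by homeomorphisms that preserve inclusions.

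### 1.3 Loss representation

For $\nu>0$, let $\mathsf t_{\nu,k}$ be the distribution on $\mathbb R^k$ with density $c_{\nu,k}(1+|x|^2)^{-(\nu+k)/2}$. A *Student distribution* is an invertible affine image of some $\mathsf t_{\nu,d}$. Throughout,
$$M=W_*^\top W,\qquad G=MM^\top,\qquad C=I_q-G,\qquad n=\nu+r,\qquad \omega_v=1+|v|^2.$$

**Definition 1.2 (Student averaging operator).** For $M\in\mathbb R^{q\times r}$ with $\|M\|\le1$, and $v\in\mathbb R^r$,
$$\mathsf T_Mf(v)=\mathbb E_{y\sim\mathsf t_{n,q}}\,f\big(Mv+\sqrt{\omega_v}\,C^{1/2}y\big).$$

**Proposition 1.3.** *The operator $\mathsf T_M$ is a contraction from $L^2(\mathsf t_{\nu,q})$ to $L^2(\mathsf t_{\nu,r})$. If $\mu=\mathsf t_{\nu,d}$, then $L(W)=\|\mathsf T_Mf\|^2$. This quantity depends only on $G$, and we denote it by $\ell(G)$.*

The noise level in $\mathsf T_M$ depends on $v$. As a result, these operators do not form a semigroup.

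### 1.4 Main Results

**First main result: the classification.**

**Theorem 1.4 (informal version of Theorems 3.2 and 4.1).** *In dimension $d\ge3$, a distribution is benign if and only if it is Gaussian or Student.*

Every $\nu>0$ is allowed, including the Cauchy distribution. On the other side, the uniform distribution on the sphere is not benign. Neither is any non-Gaussian log-concave density, nor any non-trivial finite mixture of non-degenerate Gaussians.

**Second main result: the gradient flow.**

**Theorem 1.5 (informal version of Theorem 3.7).** *For Student inputs and $r\ge q$, the determinant of $G$ is non-decreasing along the gradient flow. The flow reaches the global optimum from every initialisation with $\det G>0$. From a uniform initialisation it takes time polynomial in $d$. The time is $\Theta(\log d)$ for an open dense set of links, which includes all single-index links.*

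So the information exponent plays no role for Student inputs. Slow saddles remain only when low-order spherical harmonics of the link vanish identically, and even then the time exponent need not be an integer. For $0<\alpha<1$, the link $u_1^2+\alpha(u_2^2-u_3^2)$ takes time $d^{1-\alpha}$ up to a logarithm (Proposition 3.9).

### 1.5 Further Related Works

**Index models beyond Gaussian data.** Bruna, Pillaud-Vivien and Zweig [BPZ23] study a single index with a known link. For spherically symmetric inputs they exclude bad critical points outside an equatorial band. Young [You26] treats a known link under product distributions and gives a failure example.

Joshi et al. [JKMS25] and Latourelle-Vigeant and Misiakiewicz [LM26] give lower bounds and spectral algorithms for spherically symmetric inputs. Measuring difficulty by spherical harmonics, in the worst case over already recovered subspaces, is their idea. Our Definition 3.5 is a least-squares analogue of it. For Gaussian inputs, [DH18] considered a single-index learner facing a multi-index target, and [PS25] obtained the time $d^{s-1}$ for joint single-index learning.

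We know of no earlier non-Gaussian distribution shown to be benign, and of no converse theorem.

**Dimension reduction.** The objective (1) is also that of ridge approximation [CEHW17]. Our first step towards the converse is close to classical work. Linear conditional means make misspecified regressions consistent [LD89], and they characterise spherical distributions [Eat86].

**Analytic tools.** The Student density is the Poisson kernel of the extension problem in [CS07]. Conditional expectations on spheres solve a wave equation, a classical fact surveyed in [BH08]. Cauchy-type measures behave like spheres of negative dimension [BGS20]. The last two ideas suggested Proposition 3.1.

### 1.6 Roadmap through the Article

- Section 2 expresses $\mathsf T_M$ through a harmonic extension of the link.
- Section 3 proves the positive results, first for the landscape and then for the flow.
- Section 4 gives the converse. It is independent of Sections 2 and 3.

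**Notations.** We write $\mathcal C_q=\{G: 0\preceq G\preceq I_q\}$, and $\|\cdot\|$ for the operator norm of a matrix. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. The density of $\mathcal N(0,\rho)$ is $\gamma_\rho$, and $Z$ is a standard Gaussian variable. The constants $c,K>0$ may change from line to line.

## 2. Preliminaries

### 2.1 Student distributions

A vector $x\sim\mathsf t_{\nu,d}$ is a standard Gaussian vector divided by an independent $\chi_\nu$ variable. So the law of $Bx$ depends only on $BB^\top$. We also have the splitting
$$x=\big(z,\sqrt{1+|z|^2}\;y\big),\qquad z\sim\mathsf t_{\nu,k}\ \text{ and }\ y\sim\mathsf t_{\nu+k,d-k}\ \text{ independent},\tag{2}$$
which follows from $1+|x|^2=(1+|z|^2)(1+|y|^2)$.

*Proof of Proposition 1.3.* Apply (2) with $z=W^\top x$. Given $W^\top x=v$, the vector $W_*^\top x$ has the law of $Mv+\sqrt{\omega_v}C^{1/2}y$. Hence $\mathsf T_M$ is a conditional expectation. Every $M$ with $\|M\|\le1$ arises in this way in dimension $q+r$. Dependence on $G$ alone follows from rotation invariance in $v$. ∎

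### 2.2 The harmonic extension

For $C\succeq0$, $a\in\mathbb R^q$ and $b>0$, set
$$\Psi_C(a,b)=\mathbb E_{y\sim \mathsf t_{n,q}} f\big(a+\sqrt b\,C^{1/2}y\big),\qquad \mathcal K_C=\operatorname{tr}(C\nabla_a^2)+4b\,\partial_b^2+2(2-n)\partial_b .$$
Thus $\mathsf T_Mf(v)=\Psi_C(Mv,\omega_v)$.

**Lemma 2.1.** *For $f\in C_b^\infty$ we have $\mathcal K_C\Psi_C=0$. Moreover, there are bounded functions $\sigma_{\beta,j}$, independent of $f$ and $C$, such that*
$$(C^{1/2}\nabla_a)^\beta\partial_b^j\Psi_C(a,b)=b^{-|\beta|/2-j}\,\mathbb E\big[f(a+\sqrt b\,C^{1/2}y)\,\sigma_{\beta,j}(y)\big].\tag{3}$$

*Proof.* Write $\Psi_C=\int f(a+C^{1/2}z)P(z,b)\,dz$, where $P=c_{n,q}b^{n/2}R^{-p}$, $R=b+|z|^2$ and $p=(n+q)/2$. Integration by parts turns $C^{1/2}\nabla_a$ into $-\nabla_z$ acting on $P$. At $b=1$, every derivative of $P$ is bounded by a multiple of $P$, so (3) follows by scaling. Finally,
$$\frac{\Delta_zP}{P}=-\frac{2qp}{R}+\frac{4p(p+1)|z|^2}{R^2},\qquad \frac{4bP_{bb}+2(2-n)P_b}{P}=-\frac{2(n+2)p}{R}+\frac{4p(p+1)b}{R^2},$$
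and these two expressions sum to zero. ∎

We will twice use the following fact, proved by testing against cutoffs $\chi(v/R)$ with $R\to\infty$. For a $C^1$ vector field $X$ on $\mathbb R^r$,
$$\operatorname{div}X\in L^1\ \text{ and }\ \frac{|X|}{1+|v|}\in L^1\quad\Longrightarrow\quad\int\operatorname{div}X=0.\tag{4}$$

### 2.3 The Dirichlet energy

In this subsection $r\ge q$, and to $G\in\mathcal C_q$ we attach $M=[G^{1/2},0]$. Let $D=\{(v,b): b>\omega_v\}$, with the probability measure $\mathfrak m=\frac n2c_{\nu,r}\,b^{-n/2-1}\,dv\,db$.

**Lemma 2.2.** *For bounded $\sigma$, let $\mathsf R_Gf(v,b)=\mathbb E[f(Mv+\sqrt b\,C^{1/2}y)\sigma(y)]$. Then $\|\mathsf R_Gf\|_{L^2(\mathfrak m)}\le K\|f\|$ uniformly in $G$. The map $(f,G)\mapsto\mathsf R_Gf$ is continuous from $L^2(\mathsf t_{\nu,q})\times\mathcal C_q$ to $L^2(\mathfrak m)$.*

*Proof.* Under $\mathfrak m$ we have $b=\zeta\omega_v$, where $v\sim\mathsf t_{\nu,r}$, and $\zeta\ge1$ is independent of $v$ with density $\frac n2\zeta^{-n/2-1}$. By (2), given $\zeta$, the argument of $f$ has the law of $\Sigma^{1/2}u$, with $u\sim\mathsf t_{\nu,q}$ and $\Sigma=I+(\zeta-1)C$. Its density relative to $\mathsf t_{\nu,q}$ is at most
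$$(\det\Sigma)^{-1/2}\|\Sigma\|^{(\nu+q)/2}\le\zeta^{(\nu+q-1)/2}.$$
The right side has mean $n/(r-q+1)$, which proves the bound. For $f\in C_b^\infty$, continuity in $G$ follows from dominated convergence. The uniform bound then gives joint continuity. ∎

For $f\in L^2$ we take (3) as the definition of the derivatives of $\Psi_C$. By Lemma 2.2, integrations by parts against test functions on $D$ remain valid.

**Definition 2.3 (Dirichlet energy).**
$$\mathcal E(G)=\frac{c_{\nu,r}}2\iint_D\Big(|C^{1/2}\nabla_a\Psi_C|^2+4b\,(\partial_b\Psi_C)^2\Big)(Mv,b)\;b^{-n/2}\,db\,dv .$$

By (3) and Lemma 2.2, $\mathcal E$ is jointly continuous in $(f,G)$, and $0\le\mathcal E\le K\|f\|^2$.

## 3. The Student model

### 3.1 Analysis of the loss landscape

Here $q$ and $r$ are arbitrary. Write $\partial_{ij}=\partial/\partial M_{ij}$, and define
$$\mathcal L=\sum_{i,j}\partial_{ij}^2-\sum_{i,j,k,l}M_{il}M_{kj}\,\partial_{ij}\partial_{kl}+(\nu-1)\sum_{i,j}M_{ij}\partial_{ij},$$
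$$\mathcal A=\operatorname{tr}\big((I+vv^\top)\nabla_v^2\big)-(\nu-1)\,v\cdot\nabla_v .$$
The symbol of $\mathcal L$ at $\Xi$ is $\|\Xi\|_{\rm Fr}^2-\operatorname{tr}((\Xi M^\top)^2)\ge(1-\|M\|^2)\|\Xi\|_{\rm Fr}^2$. So $\mathcal L$ is elliptic on $\{\|M\|<1\}$.

**Proposition 3.1 (The loss is subharmonic).** *Let $f\in L^2(\mathsf t_{\nu,q})$. On $\{\|M\|<1\}$, the function $g(M,v)=\mathsf T_Mf(v)$ is smooth, is analytic in $M$, and solves $(\mathcal L+\mathcal A)g=0$. Consequently,*
$$\mathcal L\,\|\mathsf T_Mf\|^2\ \ge\ 2\int|\nabla_v\mathsf T_Mf|^2\,d\mathsf t_{\nu,r}.\tag{5}$$

*Proof.* The kernel of $\mathsf T_M$ is
$$k(u;M,v)=c\,(\det\Sigma_M)^{-1/2}\,\omega_v^{n/2}\,\big(1+w^\top\Sigma_M^{-1}w\big)^{-(n+q)/2},\qquad w=(u,v),\quad \Sigma_M=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}.$$
It satisfies $|\partial_M^\beta\partial_v^{\beta'}k|\le K(1+|v|)^{-|\beta'|}k(u;0,v)$, uniformly on a complex neighbourhood of any given $M$. This gives the regularity of $g$, and the bound
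$$|\partial_M^\beta\partial_v^{\beta'}g|\le K(1+|v|)^{-|\beta'|}\,\mathsf T_0|f|(v),\qquad \mathsf T_0|f|\in L^2(\mathsf t_{\nu,r}).\tag{6}$$

By injectivity of the Fourier transform in $u$, it is enough to check the equation for $f(u)=e^{i\lambda\,\xi\cdot u}$ with $|\xi|=1$. Put $m=M^\top\xi$. Then $g=\psi(a,b)$, where
$$a=m\cdot v,\qquad b=(1-|m|^2)\,\omega_v,$$
and $\psi$ is the extension of $t\mapsto e^{i\lambda t}$ with $q=1$ and $C=1$.

On functions of $m$, the operator $\mathcal L$ acts as $\operatorname{tr}((I-mm^\top)\nabla_m^2)+(\nu-1)m\cdot\nabla_m$. Let
$$\Gamma(a,b)=\nabla_ma^\top(I-mm^\top)\nabla_mb+\nabla_va^\top(I+vv^\top)\nabla_vb,\qquad \Lambda=|m|^2+|v|^2.$$
Direct differentiation gives
$$\Gamma(a,a)=\Lambda,\quad\Gamma(a,b)=0,\quad\Gamma(b,b)=4b\Lambda,\quad(\mathcal L+\mathcal A)a=0,\quad(\mathcal L+\mathcal A)b=2(2-n)\Lambda .$$
By the chain rule and Lemma 2.1, $(\mathcal L+\mathcal A)g=\Lambda\,\mathcal K_1\psi=0$.

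For real $f$, ellipticity now gives $(\mathcal L+\mathcal A)g^2\ge2|\nabla_vg|^2$. Integrate this against $\mathsf t_{\nu,r}$. We have
$$\omega_v^{-n/2}\mathcal A(g^2)=\operatorname{div}\big(\omega_v^{-n/2}(I+vv^\top)\nabla_vg^2\big),$$
and this term integrates to zero by (4) and (6). This proves (5). ∎

**Theorem 3.2 (Benign landscapes).** *Student distributions and non-degenerate Gaussian distributions are benign.*

*Proof.* By affine invariance, first take $\mu=\mathsf t_{\nu,d}$. Let $W$ be a local maximiser, and suppose that $S=W\cap W_*$ has dimension $k<\min(q,r)$.

Decompose orthogonally $W=S\oplus W'$ and $W_*=S\oplus W_*'$. The overlap $M_0=W_*'^\top W'$ has norm less than $1$, and
$$W'=W_*'M_0+W^\circ(I-M_0^\top M_0)^{1/2}$$
for some frame $W^\circ$ orthogonal to $W_*$. Replacing $M_0$ by $M$ in this formula deforms $W$ continuously.

Apply (2) with $z=S^\top x$, and put $f_z(u')=f(z,\sqrt{1+|z|^2}\,u')$. The deformed subspace has loss
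$$J(M)=\mathbb E_z\|\mathsf T_Mf_z\|^2,$$
where $\mathsf T$ now has parameters $(\nu+k,\,q-k,\,r-k)$. By (6) we may differentiate under $\mathbb E_z$.

At the local maximum $M_0$ we have $\mathcal LJ\le0$. By (5), for almost every $z$ the function $\mathsf T_{M_0}f_z$ is constant, and so it equals the mean $\bar f_z$ of $f_z$. Thus $J(M_0)=\mathbb E\bar f_z^2$.

By Jensen's inequality this value is also a lower bound for $J$. So $J$ is constant near $M_0$, and $\mathsf T_Mf_z\equiv\bar f_z$ there, for almost every $z$. By analyticity the same holds whenever $\|M\|<1$.

Take $M=m\,\xi e_1^\top$ with $|\xi|=1$, integrate against $e^{i\lambda v_1}$, and let $m\uparrow1$. This yields $\mathbb E[(f_z(u')-\bar f_z)e^{i\lambda\xi\cdot u'}]=0$ for all $\lambda$ and $\xi$. Hence $f_z$ is constant and $F=\Pi_SF$, which contradicts the minimality of $W_*$.

For Gaussian inputs, the case $r\ge q$ is due to [BBP23], and their Hermite expansion covers every $r$ as follows. With $f_z=f(z,\cdot)$ it reads
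$$J(M)=\sum_{j\ge0}\mathbb E_z\|(M^\top)^{\otimes j}c_j(z)\|^2,$$
where $c_j(z)$ is the symmetric tensor of Hermite coefficients of order $j$. Since $\frac d{dt}J(tM_0)=0$ at $t=1$, all terms with $j\ge1$ vanish at $M_0$. By maximality they vanish near $M_0$, and being polynomials they vanish identically. Taking $M$ of rank one gives $c_j=0$ for $j\ge1$. So again $F=\Pi_SF$. ∎

### 3.2 Grassmannian gradient flow dynamics

From now on in this section, $\mu=\mathsf t_{\nu,d}$ and $r\ge q$. In the Gaussian case $\nabla\ell\succeq0$, so all principal angles shrink along the flow. This fails for Student inputs: in Appendix B, $\nabla\ell(0)$ is indefinite. However, $\ell$ still increases along the segment from $G$ to $I$.

**Theorem 3.3 (Monotonicity formula).** *For every $f\in L^2(\mathsf t_{\nu,q})$ and $C\in\mathcal C_q$, the map $s\mapsto\ell(I-e^{-s}C)$ is $C^1$ on $[0,\infty)$, and*
$$\frac d{ds}\,\ell(I-e^{-s}C)=\mathcal E(I-e^{-s}C)\ \ge\ 0 .$$

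*Proof.* Both sides of the integrated identity are continuous in $f$ and in the matrix argument. So we may assume that $f\in C_b^\infty$ and $t=e^{-s}\in(0,1)$.

Put $M_t=[(I-tC)^{1/2},0]$ and $h=\Psi_C^2$. Since $\Psi_{tC}(a,b)=\Psi_C(a,tb)$,
$$\frac d{dt}\ell(I-tC)=c_{\nu,r}\int\big[\dot M_tv\cdot\nabla_ah+\omega_v\,\partial_bh\big](M_tv,t\omega_v)\;\omega_v^{-n/2}\,dv .\tag{7}$$
By (3) we have $|\dot M_t^\top\nabla_ah|\le Kb^{-1/2}$, and $|\operatorname{tr}(C\nabla_a^2h)|+|\partial_bh|+b|\partial_b^2h|\le K/b$. These bounds justify (7) and the two integrations that follow.

For the first term of (7), consider the vector field
$$X(v)=\int_{\omega_v}^\infty\dot M_t^\top\nabla_ah(M_tv,tb)\,b^{-n/2}\,db.$$
Since $M_t\dot M_t^\top=-C/2$,
$$\operatorname{div}X=-2\,\dot M_tv\cdot\nabla_ah(M_tv,t\omega_v)\,\omega_v^{-n/2}-\frac12\int_{\omega_v}^\infty\operatorname{tr}(C\nabla_a^2h)(M_tv,tb)\,b^{-n/2}\,db .$$
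This integrates to zero by (4).

For the second term, the fundamental theorem of calculus gives
$$\omega_v^{1-n/2}\,\partial_bh(M_tv,t\omega_v)=-\frac14\int_{\omega_v}^\infty\Big[4tb\,\partial_b^2h(M_tv,tb)+2(2-n)\,\partial_bh(M_tv,tb)\Big]b^{-n/2}\,db .$$

Adding the two contributions,
$$\frac d{dt}\ell(I-tC)=-\frac{c_{\nu,r}}4\iint_D(\mathcal K_Ch)(M_tv,tb)\,b^{-n/2}\,db\,dv .$$
By Lemma 2.1, $\mathcal K_Ch=2|C^{1/2}\nabla_a\Psi_C|^2+8b(\partial_b\Psi_C)^2$. Multiplying by $-t$ gives $\mathcal E(I-tC)$. ∎

We consider the same flow as [BBP23]:
$$\dot W_t=\nabla^{\mathcal G}L(W_t)=(I-W_tW_t^\top)\nabla_WL(W_t).\tag{8}$$
We assume that $L$ is $C^1$, and our statements hold for every solution of (8).

The assumption is satisfied when $\nu+q>2$ and $\int(1+|u|^2)|\nabla f|^2\,d\mathsf t_{\nu,q}<\infty$. Indeed, (2) then gives $\mathbb E[|x|^2|\nabla F|^2]<\infty$. So $O\mapsto F\circ O$ is $C^1$ from the orthogonal group to $L^2_\mu$, and $L(OW)=\|\Pi_W(F\circ O)\|^2$.

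**Corollary 3.4.** *If $\det G_0>0$, then $\dfrac d{dt}\log\det G_t=4\,\mathcal E(G_t)$ for all $t\ge0$.*

*Proof.* Let $Y=\nabla^{\mathcal G}\log\det G=2(I-WW^\top)W_*G^{-1}M$. The left side equals $\langle Y,\nabla^{\mathcal G}L\rangle$, which is also the derivative of $L$ along the flow of $Y$. Along that flow $\dot M=2CG^{-1}M$, so $\dot C=-4C$. Now apply Theorem 3.3. ∎

### 3.3 Description of the dynamics

The flow can be slow only where $\mathcal E$ is small. The following exponent measures this.

**Definition 3.5 (Harmonic leap).** Let $N\ne\{0\}$ be a subspace of $\mathbb R^q$, and let $\vartheta$ be uniform on its unit sphere. For a homogeneous harmonic polynomial $Y$ on $N$, put
$$f_Y(u',t)=\mathbb E_\vartheta[f(u'+t\vartheta)Y(\vartheta)],\qquad u'\in N^\perp,\ t>0.$$
Set $s(f;N)=1$ if the spherical mean $f_1$ is not a function of $u'$ alone. Otherwise, let $s(f;N)$ be the least positive degree of a $Y$ with $f_Y\neq0$. The *harmonic leap* is $s^*=\sup_Ns(f;N)$.

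Each $s(f;N)$ is finite, by minimality of $W_*$. The condition $s(f;N)>j$ is closed in $(f,N)$, because rotations act continuously on $L^2$. By compactness of the Grassmannians, $s^*$ is finite, and the links with $s^*=1$ form an open set.

**Example 3.6.** We have $s^*=1$ in each of the following cases.

- *Single-index links.* A line has no harmonics of degree above one.
- *Convex links.* A convex function with constant spherical means is affine.
- *Compactly supported links with non-zero mean.* If $f_1$ did not depend on $t$, it would vanish. These links are dense in $L^2$.

**Theorem 3.7 (Global convergence).** *Let $\mu=\mathsf t_{\nu,d}$ and $r\ge q$, assume that $L$ is $C^1$, and let $(W_t)$ solve (8).*

1. *If $\det G_0>0$, then $\det G_t$ is non-decreasing and $G_t\to I_q$.*
2. *Let $W_0$ be uniform and $\delta>0$. There are $c,K>0$, depending only on $f,\nu,r,\delta$, such that for $d\ge K$ the following holds with probability at least $1-\delta$. For all $\eta\in(0,1)$,*
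$$\|I-G_t\|\le\eta\quad\text{for all }\ t\ge K\big(d^{\,q(s^*-1)}+\log(d/\eta)\big),$$
*while $\|I-G_t\|>1/2$ for all $t\le c\log d$.*

In particular, the recovery time is $\Theta(\log d)$ when $s^*=1$.

### 3.4 Proof of Theorem 3.7

We use the following lemma, proved in Appendix A.

**Lemma 3.8 (Coercivity).** *There is $c=c(f,\nu,r)>0$ such that $\mathcal E(G)\ge c\,\|I-G\|\,\lambda_{\min}(G)^{s^*-1}$ for every invertible $G\in\mathcal C_q$.*

Let $\phi=-\log\det G_t$, so that $e^{-\phi}\le\lambda_{\min}(G_t)\le e^{-\phi/q}$. Corollary 3.4, Lemma 3.8 and the boundedness of $\mathcal E$ give
$$-K\le\dot\phi\le-c\,(1-e^{-\phi/q})\,e^{-(s^*-1)\phi},$$
with constants independent of $d$.

Hence $\phi\le1$ after time $K(\phi_0+e^{(s^*-1)\phi_0})$, and $\phi$ decays exponentially afterwards. Since $\|I-G_t\|\le\phi$, this proves part 1.

For uniform $W_0$, the matrix $\sqrt d\,M_0$ converges in law to a standard Gaussian matrix. So for large $d$, with probability at least $1-\delta$,
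$$c/d\le\lambda_{\min}(G_0)\le\|G_0\|\le K/d.\tag{9}$$
On this event $\phi_0=q\log d+O(1)$, which gives the upper bound in part 2. The lower bound follows from $\dot\phi\ge-K$, because $\|I-G\|\le1/2$ forces $\phi\le q\log2$. ∎

### 3.5 A continuum of time exponents

Polynomial times do occur, and no integer-valued exponent can describe them exactly.

**Proposition 3.9.** *Let $\nu>4$, $r\ge q=3$ and $0<\alpha<1$, and let $f(u)=u_1^2+\alpha(u_2^2-u_3^2)$. Let $T$ be the first time at which $\|I-G_t\|\le1/2$. On the event (9), for large $d$,*
$$c\,d^{1-\alpha}\le T\le K\,d^{1-\alpha}\log d .$$

The proof is in Appendix B. While the first direction is being learnt, the overlap with the second is amplified from $d^{-1}$ to $d^{\alpha-1}$. The flow therefore reaches the next, degenerate saddle with a head start that depends continuously on $\alpha$.

## 4. Failure for all other distributions

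**Theorem 4.1 (Converse).** *Let $d\ge3$. Assume that $\mu$ has a density and finite second moments, or that it is an invertible affine image of a spherically symmetric distribution with no atom at the origin. If $\mu$ is benign, then it is Gaussian or Student.*

The proof uses only $r=1$ and $q\le2$. By affine invariance, the theorem follows from the next four propositions, which are proved in Appendix C. In all of them $d\ge3$.

**Proposition 4.2 (Ellipticity).** *A benign distribution with a density, zero mean and identity covariance is spherically symmetric.*

Now let $\mu$ be spherically symmetric, with no atom at the origin. For $q=r=1$, the loss is a continuous function $\ell$ of $G\in[0,1]$. If $\ell(G_1)>\ell(G_2)$ for some $G_1<G_2$, then a maximiser of $\ell$ on $[0,G_2]$ is a bad local maximum. So a benign $\mu$ satisfies

> **(M)** For every single-index target and $r=1$, the function $\ell$ is non-decreasing on $[0,1]$.

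**Proposition 4.3 (Scale mixtures).** *Under (M), $x$ has the law of $\sqrt\rho\,z$, where $z\sim\mathcal N(0,I_d)$ and $\rho>0$ is independent of $z$.*

**Proposition 4.4 (Regularity of the scale).** *Under (M), the law $\pi$ of $\rho$ is either a point mass or has a positive analytic density on all of $(0,\infty)$.*

**Proposition 4.5 (Identification of the scale).** *If $\mu$ is benign and $\pi$ has a positive smooth density on $(0,\infty)$, then $\pi(\rho)\propto\rho^{-\nu/2-1}e^{-a/(2\rho)}$ for some $a,\nu>0$. That is, $\mu$ is Student.*

A mixing law with unbounded support is incompatible with sub-Gaussian tails. So Propositions 4.3 and 4.4 already give the following statement, which involves no under-parametrisation.

**Corollary 4.6.** *Let $d\geq 3$, and let $\mu$ be spherically symmetric and sub-Gaussian, with no atom at the origin. If $\mu$ is not Gaussian, then some single-index target has a local maximiser $W\ne W_*$ in $\mathcal G(d,1)$.*

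## 5. Conclusions

**Summary.** Under the assumptions of Theorem 4.1, a benign landscape for all multi-index targets characterises the Student family together with its Gaussian limit. For Student inputs the loss is subharmonic, and the determinant of the overlap is a Lyapunov function. These two facts give global convergence without any semigroup structure.

**Limitations and Future Work.** Propositions 4.2 and 4.5 use the under-parametrised case $r<q$. If only $r\ge q$ is required, our necessary conditions stop at Proposition 4.4, and the class may be larger. The converse does not cover $d=2$, nor non-elliptical distributions that lack a density or a variance.

The exponent $q(s^*-1)$ is only an upper bound, and Proposition 3.9 shows that it is not sharp in general. Finally, our times concern the population flow, with constants that depend on $\nu$. They are not sample complexity bounds.

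## Organization of the Appendix

Appendix A proves the lower bound on the Dirichlet energy. Appendix B analyses the quadratic example. Appendix C proves the four steps of the converse.

## Appendix A. Coercivity: proof of Lemma 3.8

Suppose that some invertible matrices $G_k\neq I$ satisfy $\mathcal E(G_k)=o(\|C_k\|\lambda_{\min}(G_k)^{s^*-1})$. Rotate the link to $f_k$, so that $G_k$ is diagonal. Along a subsequence, $G_k\to G$, and $f_k$ converges in $L^2$ to a rotation of $f$, which we rename $f$. Let $\Psi_k$ be the extension of $f_k$ for the matrix $C_k$.

**Case $G=I$.** We may assume that $(C_k)_{ii}=\|C_k\|$ for a fixed $i$. The hypothesis gives $\partial_{v_i}[\Psi_k(M_kv,b)]\to0$ in $L^2_{\rm loc}(D)$. By Lemma 2.2, $\Psi_k(M_kv,b)\to f(v_1,\dots,v_q)$ in $L^2_{\rm loc}(D)$. Hence $\partial_if=0$ in the sense of distributions, which contradicts minimality.

**Case $G\ne I$.** Decompose $\mathbb R^q=S\oplus E\oplus N$ into coordinate subspaces, with $S=\ker C$ and $N=\ker G$. Put $\Theta_k=(C_k^{1/2}\nabla_a\Psi_k,\partial_b\Psi_k)$.

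Let $\beta$ be a multi-index supported on the coordinates of $N$, with $|\beta|\le s^*-1$. For $\chi\in C_c^\infty(D)$,
$$\iint\chi\,(\partial_a^\beta\Theta_k)(M_kv,b)=\pm\prod_i(G_k)_{ii}^{-\beta_i/2}\iint\partial_v^\beta\chi\;\Theta_k(M_kv,b)\ \longrightarrow\ 0 .$$
On the coordinates of $N$ we have $(C_k)_{ii}\to1$. So (3) and Lemma 2.2 allow us to pass to the limit on the left. For the limiting pair $(f,G)$ we obtain
$$(\partial_a^\beta\Theta)(Mv,b)=0\quad\text{a.e. on }D.\tag{10}$$

Fix $a_S\in S$ outside a null set. Put $\tilde f(z,w)=f(a_S,C^{1/2}z,w)$ for $(z,w)\in E\times N$, and $p=(n+\dim E+\dim N)/2$. At the point $a=(a_S,C^{1/2}\xi,\xi')$,
$$\Psi_C(a,b)=c\,b^{n/2}\int\tilde f(z,w)\,\big(b+|z-\xi|^2+|w-\xi'|^2\big)^{-p}\,dz\,dw .$$
The integral converges absolutely because $2p\ge\nu+q$, and it is smooth in $(\xi,\xi',b)$.

Let $b_0=2+|a_S|^2$, take $\xi'=0$, and take $(\xi,b)$ near $(0,b_0)$. By (10), $\Psi_C$ equals a constant $\kappa=\kappa(a_S)$ there, and its derivatives in $\xi'$ of orders $1,\dots,s^*$ vanish.

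Let $Y$ be a homogeneous harmonic polynomial on $N$ of degree $j\in\{0,\dots,s^*\}$. Hobson's formula [Hob31] states that $Y(\nabla)[\varphi(|w|^2)]=2^j\varphi^{(j)}(|w|^2)Y(w)$. Applying $Y(\nabla_{\xi'})$ to $\Psi_C-\kappa$ therefore gives
$$\int(\tilde f-\kappa)\,Y(w)\,\big(b+|z-\xi|^2+|w|^2\big)^{-p-j}\,dz\,dw=0 .$$

Differentiate this repeatedly in the variables $b+|\xi|^2$ and $\xi$, at $b=b_0$ and $\xi=0$. Put $R=b_0+|z|^2+|w|^2$. We find that the finite signed measure $(\tilde f-\kappa)YR^{-p-j}\,dz\,dw$ annihilates every polynomial in the bounded functions $z/R$ and $1/R$.

These functions determine $(z,|w|)$. By the Weierstrass theorem, the image of the measure under $(z,w)\mapsto(z,|w|)$ is zero. So $(\tilde f-\kappa)Y$ has zero mean on almost every sphere of $N$.

If $N=\{0\}$, this says that $f=\kappa(a_S)$ with $S\neq\mathbb R^q$, which contradicts minimality. Otherwise it says that $s(f;N)>s^*$, which contradicts the definition of $s^*$. ∎

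## Appendix B. The quadratic example: proof of Proposition 3.9

**The loss.** Let $A=\operatorname{diag}(a_1,a_2,a_3)=\operatorname{diag}(1,\alpha,-\alpha)$, $\kappa=1/(n-2)\in(0,1)$ and $\tau=\operatorname{tr}(AC)$. Then $\mathsf T_Mf=v^\top M^\top AMv+\kappa\tau\omega_v$.

For symmetric $B$, the scale mixture representation shows that $\operatorname{Var}(v^\top Bv)$ is proportional to $\operatorname{tr}B^2+(\operatorname{tr}B)^2/(\nu-2)$. So, up to a positive factor and an additive constant,
$$\ell(G)=\operatorname{tr}(AGAG)-\kappa\tau^2 .$$
In particular $\nabla\ell(0)=2\kappa A$. After a constant time change, the flow is $\dot M=QM$ with $Q=C(AGA+\kappa\tau A)$. The energy $\mathcal E$ is proportional to $\operatorname{tr}Q=\operatorname{tr}(AGAC)+\kappa\tau^2$.

**Equations of motion.** Put
$$g=G_{11},\quad \bar g=\kappa+(1-\kappa)g,\quad z=G_{22}+G_{33},\quad e=G_{12}^2+G_{13}^2,\quad w=G_{22}-G_{12}^2/g .$$
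Since $0\preceq G\preceq I$, we have $e\le gz$ and $e\le g(1-g)$. Also $\tau=1-g+O(z)$. Below, $i$ and $j$ range over $\{2,3\}$. Expanding $Q$ gives
$$Q_{11}=(1-g)(\bar g+O(z))-\textstyle\sum_j a_jG_{1j}^2,\qquad Q_{1j}=(1-\bar g)a_jG_{1j}+O(z\sqrt e),$$
$$Q_{i1}=(a_i-\bar g)G_{1i}+O(z\sqrt e),\qquad Q_{ij}=\kappa(1-g)a_i\delta_{ij}+O(z).$$
Note that $w$ is the squared norm of the part of the second row of $M$ that is orthogonal to the first. We obtain
$$\begin{aligned}\dot g&=2g(1-g)(\bar g+O(z))+2(1-\bar g-g)\textstyle\sum_ja_jG_{1j}^2,\\ \dot G_{ii}&=2(a_i-\bar g)G_{1i}^2+2\kappa(1-g)a_iG_{ii}+O(z^2),\\ \dot w&=2\kappa\alpha(1-g)w+O(z^2).\end{aligned}\tag{11}$$

**Lower bound.** We have $a_i-\bar g\le\alpha(1-\kappa)(1-g)$ and $e\le gz$. So (11) yields
$$\dot g/g=2(1-g)\bar g+O(z),\qquad \dot z/z\le2\alpha(1-g)\bar g+O(z).$$
Hence $y=zg^{-\alpha}\ge z$ satisfies $\dot y\le Ky^2$. Put $\varepsilon=d^{\alpha-1}$. By (9), $y_0\le K\varepsilon$. Therefore $z\le y\le K\varepsilon$ until time $c/\varepsilon$, and $T\ge c/\varepsilon$.

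**The state at logarithmic time.** While $z$ is small, (11) gives $\dot g\ge cg(1-g)$. To see this, use $e\le g(1-g)$ when $g\ge(1+\alpha)/2$, and $e\le gz$ otherwise. So $1-g\le d^{-2}$ at a time $t_1=K\log d$.

Next, $\dot G_{33}\le K\varepsilon^2$, so $G_{33}(t_1)=o(\varepsilon)$.

Finally, $\frac d{dt}\log(g/\bar g)=2\kappa(1-g)+O(z)$. So $w(\bar g/g)^\alpha$ has derivative $O(\varepsilon^2)$, and it starts above $c\varepsilon$. Thus $c\varepsilon\le G_{22}(t_1)\le K\varepsilon$.

**Upper bound.** Let $P=\operatorname{diag}(1,0,0)$. Then
$$\ell(G)-\ell(P)=g^2-1+2\textstyle\sum_ja_jG_{1j}^2+\alpha^2(G_{22}^2+G_{33}^2-2G_{23}^2)-\kappa\tau^2 .$$
This is always at most $z^2$, because $2e\le1-g^2$. At time $t_1$ it equals $\alpha^2(1-\kappa)G_{22}^2+o(\varepsilon^2)\ge c\varepsilon^2$. Since $\ell$ increases along the flow, $z\ge c\varepsilon$ for all $t\ge t_1$.

If $\operatorname{tr}Q=0$, then $A\operatorname{Ran}G\subseteq\ker C\subseteq\operatorname{Ran}G$ and $\tau=0$. The inclusions make $G$ a diagonal projector, and then $\tau=0$ leaves only $G=I$ and $G=P$. Near $P$, using $e\le g(1-g)$ and $0\le e\le z$,
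$$\operatorname{tr}(AGAC)\ge(1-2\alpha)e+\alpha^2z-O(z^2)\ge\min(\alpha,1-\alpha)^2z-O(z^2).$$
So $\mathcal E(G_t)\ge c\varepsilon$ for $t_1\le t\le T$. The quantity $\log\det G_t$ can increase by at most $K\log d$ in total. Corollary 3.4 therefore gives $T\le K\varepsilon^{-1}\log d$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 4.2

**Continuity.** The map $(\theta,F)\mapsto\|\Pi_\theta F\|$ is continuous on $\mathcal G(d,1)\times L^2_\mu$. It suffices to check this for a fixed bounded $F$. Let $p$ be the density of $\mu$, and let $R_\theta$ be the Radon transform. Then $\|\Pi_\theta F\|^2=\int R_\theta(Fp)^2/R_\theta p$. The Radon transform of an integrable function is $L^1$-continuous in $\theta$, and $(a,b)\mapsto a^2/b$ is Lipschitz on $\{|a|\le\|F\|_\infty b\}$.

**Nearly linear targets.** Fix orthonormal vectors $e_1,e_2$, and put $u=(e_1\cdot x,e_2\cdot x)$. For a bounded function $\varphi(u)$, let $F_\epsilon=u_1+\epsilon\varphi$. Let $\theta$ be the line spanned by $e_1+\epsilon w$, where $w\perp e_1$. As $\epsilon\to0$,
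$$\epsilon^{-2}\|(I-\Pi_\theta)F_\epsilon\|^2=\|(I-\Pi_\theta)(\varphi-w\cdot x)\|^2\ \longrightarrow\ \|(I-\Pi_{e_1})(\varphi-w\cdot x)\|^2,$$
locally uniformly in $w$.

Let $\tilde x=x-\mathbb E[x\mid u_1]$ and $\Sigma=\mathbb E\,\tilde x\tilde x^\top$. Since $\mu$ has a density, $\Sigma$ is invertible on $e_1^\perp$. So the limit is a strictly convex quadratic in $w$, with minimiser $w_\varphi=\Sigma^{-1}\mathbb E[\varphi\tilde x]$.

Hence the loss of $F_\epsilon$ has local maximisers at points $w_\epsilon\to w_\varphi$. Since $\mu$ is benign, the corresponding lines lie in $\operatorname{span}(e_1,e_2)$. Therefore $\mathbb E[\varphi\tilde x]\in\mathbb R\,\Sigma e_2$ for every $\varphi$. In other words, $\mathbb E[\tilde x\mid u]=\lambda(u)\Sigma e_2$ for some scalar function $\lambda$.

**Linear conditional means.** Taking the inner product with $e_2$ shows that $\lambda$ is proportional to $u_2-\mathbb E[u_2\mid u_1]$. The same argument applies with $e_1$ and $e_2$ exchanged. So, for some constant vectors $c_1,c_2$,
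$$\mathbb E[x\mid u]=\psi_1(u_1)+c_2u_2=\psi_2(u_2)+c_1u_1 .$$
Every coordinate of $\psi_1(u_1)-c_1u_1=\psi_2(u_2)-c_2u_2$ must be constant. Otherwise it would be a target with $W_*=\mathbb Re_1$, for which $\mathbb Re_2$ is a global maximiser. Thus $\mathbb E[x\mid u]$ is affine in $u$, and by isotropy it equals $u_1e_1+u_2e_2$.

We conclude as in [Eat86]. Given $a\perp\xi$, choose the plane to contain $\xi$ and be orthogonal to $a$, which is possible because $d\ge3$. Then $\mathbb E[(a\cdot x)e^{i\xi\cdot x}]=0$. So the characteristic function of $\mu$ has vanishing tangential derivatives, and it is radial. ∎

### C.2 Proof of Proposition 4.3

Since $d\ge3$, a two-dimensional marginal $(V,Y)$ has a density $g(v^2+y^2)$, with $g\in L^1(0,\infty)$. Let $\varphi_v(\xi)=\mathbb E[e^{i\xi Y}\mid V=v]$, which is real.

Property (M) extends to complex links, by adding the losses of the real and imaginary parts. Take $f(u)=h(u)e^{iku}$ with $h\in C_c(\mathbb R)$ real. Take the angle $\xi/k$, so that the true index is $U=V\cos(\xi/k)+Y\sin(\xi/k)$. As $k\to\infty$, the loss is
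$$\mathbb E\Big|\mathbb E\big[h(U)e^{ikY\sin(\xi/k)}\mid V\big]\Big|^2\ \longrightarrow\ \mathbb E\big[h(V)^2\varphi_V(\xi)^2\big].$$
By (M), this limit is non-increasing in $\xi\ge0$, for every $h$. So for almost every $v$, the continuous function $\varphi_v^2$ is non-increasing on $[0,\infty)$. Since $\varphi_v(0)=1$, it follows that $\varphi_v\ge0$. Thus, for almost every $s>0$, the function $y\mapsto g(s+y^2)$ has a non-negative Fourier transform.

Let $g_\epsilon(s)=\int g(s+s')\chi_\epsilon(s')\,ds'$, where $\chi_\epsilon\ge0$ is a mollifier supported in $(0,\epsilon)$. For every $s>0$, the function $y\mapsto g_\epsilon(s+y^2)$ is smooth and integrable, with a non-negative Fourier transform. It is therefore positive definite, and its derivative of order $2j$ at $y=0$ has sign $(-1)^j$. That derivative equals $\frac{(2j)!}{j!}g_\epsilon^{(j)}(s)$. So $g_\epsilon$ is completely monotone.

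These convex functions converge to $g$ in $L^1$, so a subsequence converges pointwise on $(0,\infty)$. Pointwise limits of completely monotone functions are completely monotone, and by Bernstein's theorem such functions are Laplace transforms of positive measures [SSV12, Chapter 1]. As $g$ is integrable, the measure has no atom at $0$.

Hence $(V,Y)$ is a Gaussian scale mixture. So is $x$, because a spherical distribution is determined by its one-dimensional marginal. ∎

### C.3 Proof of Proposition 4.4

Let $V=\sqrt\rho\,Z$ have density $p$, and let $\mathcal H=L^2(p)$. Define
$$A_0\phi=\mathbb E[\phi(\rho)\mid V],\qquad A_1\phi=\mathbb E[\rho\phi'(\rho)(Z^2-1)\mid V].$$

**An inequality at $G=0$.** Take a finite sum $f(u)=\sum_{j\ge0}c_j\cos(\sqrt{2j}\,u)$, and let $\phi(\rho)=\sum_jc_je^{-j\rho}$. At overlap $G$, the best link is
$$\sum_jc_j\,\mathbb E\big[\cos(\sqrt{2jG}\,V)\,e^{-j\rho(1-G)}\mid V\big]=A_0\phi+G\,A_1\phi+o(G)\quad\text{in }\mathcal H .$$
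So (M) gives
$$\langle A_0\phi,A_1\phi\rangle\ge0.\tag{12}$$
Polynomial approximation in $C^1[0,1]$, in the variable $e^{-\rho}$, approximates $\phi$ and $\rho\phi'$ uniformly. Hence (12) holds for all $\phi\in C_c^\infty(0,\infty)$.

Let $\rho_+=\sup\operatorname{supp}\pi$. For each $\rho'<\rho_+$ we have $p(v)\ge ce^{-v^2/(2\rho')}$. So $\rho\mapsto\gamma_\rho/p$ is analytic from $(0,2\rho_+)$ to $\mathcal H$. For $h\in\mathcal H$, put $\hat h(\rho)=\int h\gamma_\rho=\langle h,\gamma_\rho/p\rangle$. Then
$$\langle h,A_0\phi\rangle=\int\hat h\,\phi\,d\pi,\qquad\langle h,A_1\phi\rangle=\int2\rho^2\,\hat h'\,\phi'\,d\pi .$$

**Non-isolated points.** Let $\rho_0\in(0,\infty)$ be a non-isolated point of $\operatorname{supp}\pi$. Let $e\in\mathcal H\setminus\{0\}$ represent the functional $h\mapsto\hat h'(\rho_0)$. Let $\mathcal V\subset\mathcal H^2$ be the closure of $\{(A_0\phi,A_1\phi):\phi\in C_c^\infty(0,\infty)\}$.

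Suppose that $(0,e)\in\mathcal V$. Then (12) gives $\langle A_0\phi,A_1\phi+te\rangle\ge0$ for all real $t$, so $\langle e,A_0\phi\rangle=0$ for all $\phi$. Thus $\hat e$ vanishes on $\operatorname{supp}\pi$, and $\|e\|^2=\hat e'(\rho_0)=0$. This is a contradiction.

So there is $(k,h)\perp\mathcal V$ with $\hat h'(\rho_0)=\langle h,e\rangle\ne0$. The orthogonality says that
$$(2\rho^2\hat h'\,\pi)'=\hat k\,\pi$$
in the sense of distributions. Near $\rho_0$ this is a non-singular linear first-order equation with analytic coefficients. Since $\rho_0\in\operatorname{supp}\pi$, the measure $\pi$ has a positive analytic density near $\rho_0$.

The set of non-isolated points is therefore open and closed in $(0,\infty)$. If it is non-empty, we are done.

**Isolated points.** Otherwise $\pi$ consists of isolated atoms. Let $\rho_1,\rho_2$ be atoms. Choose $\phi$ equal to $1$ near $\rho_1$ and to $0$ near the other atoms. Choose $\psi$ equal to $\rho-\rho_2$ near $\rho_2$ and to $0$ near the other atoms.

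Then $A_1\phi=A_0\psi=0$. Applying (12) to $\phi\pm\psi$ gives $\langle A_0\phi,A_1\psi\rangle=0$, that is,
$$\int(v^2-\rho_2)\,\frac{\gamma_{\rho_1}\gamma_{\rho_2}}{p}\,dv=0 .$$
Exchange the two atoms and subtract. This gives $\rho_1=\rho_2$, so $\pi$ is a point mass. ∎

### C.4 Proof of Proposition 4.5

Put $\psi=2(\rho^2\pi)'/\pi$. If $\psi$ is affine, then $\pi\propto\rho^{-\nu/2-1}e^{-a/(2\rho)}$ for some real $a,\nu$, and integrability forces $a,\nu>0$. So assume that $\psi''\not\equiv0$.

We will construct a link $f$ on $\mathbb R^2$ whose loss for $r=1$ has a local maximum at the overlap $M_0=(1/\sqrt2,0)^\top$. Lines with this overlap exist because $d\ge3$, and they are not contained in the plane of the link. So $\mu$ will not be benign.

**The derivatives at $M_0$.** Keep the space $\mathcal H$ of C.3. Let $f$ be bounded and even in its second variable, and put $\tilde f(u,\rho)=\mathbb Ef(u,\sqrt\rho Z)$ on $\Omega=\mathbb R\times(0,\infty)$.

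Let $g_M=\mathbb E[f(U)\mid V]\in\mathcal H$ be the best link at overlap $M$. Given $\rho$ and $V$, the vector $U/\sqrt\rho$ has law $\mathcal N(MV/\sqrt\rho,\,I-MM^\top)$. Differentiating this density shows that $M\mapsto g_M$ is smooth on $\{|M|<1\}$. It is also even in $M_2$.

For $h\in\mathcal H$,
$$\langle h,g_M\rangle=\mathbb E\Big[f(U)\,h\big(M\cdot U+\sqrt{\rho(1-|M|^2)}\,Z\big)\Big],\tag{13}$$
with $Z$ independent of $(U,\rho)$. Define
$$H(u,\rho)=\mathbb E\,h\Big(\frac{u+\sqrt\rho Z}{\sqrt2}\Big),\qquad H_j=\partial_u^jH,\qquad \mathcal P=\partial_\rho-\tfrac12\partial_u^2,\qquad w=\pi(\rho)\gamma_\rho(u).$$
Each $H_j$ is smooth on $\Omega$, and $\mathcal PH_j=0$.

Let $B_0\tilde f$, $B_1\tilde f$, $B_{11}\tilde f$ and $B_{22}\tilde f$ denote $g$, $\partial_1g$, $\partial_1^2g$ and $\partial_2^2g$ at $M_0$. Differentiate (13), and use $\mathbb E[(U_2^2-\rho)f\mid U_1,\rho]=2\rho^2\partial_\rho\tilde f$. This gives
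$$\begin{aligned}\langle h,B_0\tilde f\rangle&=\int\tilde f\,H\,w,\\ \langle h,B_1\tilde f\rangle&=\sqrt2\int\tilde f\,X_1\,w, & X_1&=uH_1-\rho H_2,\\ \langle h,B_{11}\tilde f\rangle&=2\int\tilde f\,X_{11}\,w, & X_{11}&=(u^2-\rho)H_2-2\rho uH_3+\rho^2H_4,\\ \langle h,B_{22}\tilde f\rangle&=4\int\rho^2\,\partial_\rho\tilde f\;H_2\,w .\end{aligned}$$

The quantity $\rho^{j/2}H_j$ is a conditional expectation of $h(V)$ times a Hermite polynomial in $Z$, and $u/\sqrt\rho$ is standard Gaussian under $w$. So these formulas define bounded operators into $\mathcal H$ for the norm $\|\tilde f\|_*=\|\tilde f\|_\infty+\|\rho\,\partial_\rho\tilde f\|_\infty$. They do so whether or not $\tilde f$ comes from a link.

By evenness, the only first and second derivatives of the loss at $M_0$ that can be non-zero are
$$D_1=2\langle B_0\tilde f,B_1\tilde f\rangle,\qquad D_{11}=2\|B_1\tilde f\|^2+2\langle B_0\tilde f,B_{11}\tilde f\rangle,\qquad D_{22}=2\langle B_0\tilde f,B_{22}\tilde f\rangle .$$
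We want $D_1=0$, $D_{11}<0$ and $D_{22}<0$.

**A solution among test functions.** For $\tilde f\in C_c^\infty(\Omega)$, integration by parts in $\rho$ gives
$$\langle h,B_{22}\tilde f\rangle=2\int\tilde f\,X_{22}\,w,\qquad X_{22}=-(\psi+u^2-\rho)H_2-\rho^2H_4 .$$
From $\mathcal PH_j=0$ we get $\mathcal P^2(u^2H_2)=2H_4$, $\mathcal P^2(\rho uH_3)=-2H_4$ and $\mathcal P^2(\rho^2H_4)=2H_4$. Hence
$$\mathcal PX_1=-2H_2,\qquad\mathcal P^2X_1=0,\qquad\mathcal P^2X_{11}=8H_4,\qquad\mathcal P^2X_{22}=-\psi''H_2-4H_4 .\tag{14}$$

Pick a non-zero $\tilde f_0\ge0$ in $C_c^\infty(\Omega)$, and now fix $h=B_0\tilde f_0$. The density $p$ is heavier than every Gaussian, so $h$ is positive with Gaussian decay. Thus $H(\cdot,\rho)$ is a non-zero Schwartz function for each $\rho$.

By Fourier transform, $H_2(\cdot,\rho)$ and $H_4(\cdot,\rho)$ are linearly independent. Since $\psi''\not\equiv0$, the last two functions in (14) are linearly independent too.

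Let $\mathcal P^*$ be the formal adjoint of $\mathcal P$. For $\chi_1,\chi_2\in C_c^\infty(\Omega)$, put $\tilde f_1=w^{-1}\mathcal P^*\chi_1$ and $\tilde f_2=w^{-1}(\mathcal P^*)^2\chi_2$. The identities (14) hold for every element of $\mathcal H$ in place of $h$. They have two consequences.

- $B_0\tilde f_1=0$, and $\langle h,B_1\tilde f_1\rangle\ne0$ for a suitable $\chi_1$.
- $B_0\tilde f_2=B_1\tilde f_2=0$, and the pair $(\langle h,B_{11}\tilde f_2\rangle,\langle h,B_{22}\tilde f_2\rangle)$ takes every value in $\mathbb R^2$ as $\chi_2$ varies.

Take $\tilde f=\tilde f_0+t\tilde f_1+\tilde f_2$, so that $B_0\tilde f=h$. Then $D_1$ is a non-constant affine function of $t$ that does not depend on $\chi_2$. Let $t_0$ be its zero. Choose $\chi_2$ so that $D_{11}<0$ and $D_{22}<0$ at $t=t_0$.

**Back to a link.** Use Bernstein polynomials in the variable $e^{-\rho}$. They show that each $\tilde f_i$ is a $\|\cdot\|_*$-limit of finite sums $\sum_j\phi_j(u)e^{-j\rho}$ with bounded $\phi_j$. Such a sum comes from the bounded link $\sum_j\phi_j(u_1)\cos(\sqrt{2j}\,u_2)$.

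Replace $\tilde f_0,\tilde f_1,\tilde f_2$ by sufficiently close approximations of this form. On a small interval around $t_0$, the derivative $D_1$ still changes sign, while $D_{11}$ and $D_{22}$ stay negative. At a zero of $D_1$ in that interval, we obtain a link whose loss has zero gradient and a negative definite Hessian at $M_0$. This is the required local maximum. ∎
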